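\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}
\numberwithin{equation}{section}

\newcommand{\op}{\bm}
\newcommand{\fs}{\mathcal F_{\mathcal S}}
\newcommand{\fk}{\mathcal F_{\mathcal K}}
\newcommand{\ws}{\mathrm w_{\mathcal S}}
\newcommand{\wk}{\mathrm w_{\mathcal K}}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\ipm}{\operatorname{IPM}_{\mathfrak F}}
\newcommand{\absconv}{\operatorname{absconv}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\Pss}{\Pi_{\mathtt{ss}}}
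\newcommand{\Pdecay}{\Pi_{\mathtt{decay}}}
\newcommand{\Pstable}{\Pi_{\mathtt{stable}}}

\title{A Short Proof of the Existence of Structured Optimal Policies\\
in General MDPs with Unbounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Mahajan showed that, in a discounted Markov decision process (MDP)
with structured value functions and policies, one stable policy is enough for
value iteration to converge and for a structured optimal policy to exist.
A short, self-contained proof of their theorem is given here. By truncating the
weight function, it is shown that a policy with a compact transition operator
is always spectrally stable. The two kinds of stable policies in the theorem
thus reduce to one, and the spectral theory of compact operators is no longer
needed. The rest of the proof is a comparison of costs and an intersection of
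nested compact sets.
\end{abstract}

\section{Introduction}
Value iteration is a standard tool for showing that an MDP has an optimal
policy of a prescribed form, such as a linear or a monotone policy. One checks
that the Bellman operator preserves a class of functions, and then passes to
the limit. With unbounded costs the second step needs care, because the Bellman
operator may fail to be a contraction. Gupta and Mahajan
\cite[Theorem 4.1]{GM} carried out this step for Polish state and action
spaces, assuming that a single policy is stable. Our goal is to give a simpler
proof of their theorem.

A policy can be stable in two ways in \cite{GM}. Either its discounted
transition operator has spectral radius less than one, or its transition
operator is compact and its discounted stage costs decay to zero. The second
case is the difficult one. It is treated there with Suzuki's theorem on Neumann
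series of compact operators \cite{Suzuki}, together with a spectral estimate on
a cyclic subspace that is taken from Suzuki's proof. An induction over blocks of
iterations, applied to each case, then bounds the iterates
\cite[Appendix B]{GM}. Finally, the limit and the optimal policy are identified
through the general theory of Borel models
\cite[Propositions 9.12 and 9.17]{BS}.

We know of no other proof of the theorem. The existence results in
\cite{FL,FKZ} assume weakly continuous transitions, and do not place the
solution in prescribed classes. The recent noncontractive theory in \cite{PSY}
requires every policy to be globally stable.

\subsection{Contributions}
The main observation is that the difficult case is contained in the easy one.
Suzuki's theorem concerns arbitrary compact operators, whereas a transition
operator $\op M$ is an expectation. For such an operator, compactness on the
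space with weight $\mathrm w$ immediately gives
\[
  \op M\mathrm w\le \mathrm w+n\qquad\text{for some constant } n .
\]
The powers of $\op M$ therefore grow at most linearly, and any discount factor
makes them summable (Lemma~\ref{lem:compact}). This removes Suzuki's theorem,
the cyclic subspace and the two parallel cases from the argument. It also shows
that the decay hypothesis is redundant. The block induction is unnecessary as
well, since the iterates lie between zero and the value of any policy. We
identify the limit directly, so no theorem of dynamic programming is invoked.
Beyond elementary measure theory and topology, the proof uses only the spectral
radius formula.

Several ingredients have earlier sources. The link between compactness
properties of Markov operators and drift inequalities is known from Wu
\cite{Wu} and Guibourg, Herv\'e and Ledoux \cite[Section 2.3]{GHL}, who relate
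drift to the essential spectral radius under additional hypotheses.
Lemma~\ref{lem:compact} is an elementary instance of that link. The use of an
additive drift bound in discounted problems goes back to Lippman
\cite{Lippman}. Preservation of structured classes is the theme of Porteus
\cite{Porteus}, and Lemma~\ref{lem:greedy} is the induction step of \cite{GM},
which we prove again for completeness. The cost comparisons in
Section~\ref{sec:existence} are those of negative dynamic programming
\cite{Strauch}, and the compactness argument there is classical
\cite{Schal,Bertsekas,BS}. What is new is the reduction of the two stability
notions to one, and the proof that results from it.

\subsection{Notation}
Measurability is in the Borel sense, and inequalities between functions hold
pointwise. We write $\mathcal P(\mathcal X)$ for the probability measures on
$\mathcal X$, and set $\pair{f,\mu}=\int f\,d\mu$ and $f^+=\max\{f,0\}$.

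\subsection{Organization}
Section~\ref{sec:background} fixes the terminology. Section~\ref{sec:problem}
describes the model and its assumptions, numbered as in \cite{GM}, and proves
two lemmas. Section~\ref{sec:existence} proves the theorem, and
Section~\ref{sec:conclusion} concludes. The appendix verifies a side remark and
is not used in the proof.

\section{Technical background}\label{sec:background}

\subsection{Linear Operators on Weighted Spaces}
\paragraph{Weighted norm}
Given a measurable weight $\mathrm w:\mathcal X\to[1,\infty)$, let
$\mathcal F_{\mathrm w}$ be the Banach space of measurable functions with
$\|f\|=\sup_x|f(x)|/\mathrm w(x)<\infty$. Convergence in this norm implies
pointwise convergence. Let $\mathcal P_{\mathrm w}(\mathcal X)$ consist of the
$\mu\in\mathcal P(\mathcal X)$ with $\pair{\mathrm w,\mu}<\infty$.

\paragraph{Positive and compact operators}
A linear operator $\op A:\mathcal F_{\mathrm w}\to\mathcal F_{\mathrm w'}$ is
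positive if it preserves nonnegativity. In that case
$|\op Af|\le\|f\|\,\op A\mathrm w$, so $\op A$ is bounded and
\begin{equation}\label{eq:norm}
  \|\op A\|=\|\op A\mathrm w\| .
\end{equation}
An operator is compact if the image of each bounded sequence has a
norm-convergent subsequence.

\paragraph{Spectral radius}
For a bounded operator $\op A$ on a Banach space, the spectral radius is given
by \cite[Theorem 10.13]{Rudin}
\begin{equation}\label{eq:gelfand}
  \spec(\op A)=\lim_{t\to\infty}\|\op A^t\|^{1/t}.
\end{equation}
By the root test, $\spec(\op A)<1$ implies $\sum_t\|\op A^t\|<\infty$.

\paragraph{Inf-compact functions}
A real function $f$ is inf-compact if all the sets $\{f\le\ell\}$,
$\ell\in\mathbb R$, are compact. Such a function is lower semicontinuous.

\subsection{Integral Probability Metrics}
A generator $\mathfrak F\subset\mathcal F_{\mathrm w}$ defines the integral
probability metric \cite{Muller}
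\[
  \ipm(\mu,\nu)=\sup_{f\in\mathfrak F}|\pair{f,\mu}-\pair{f,\nu}|,
  \qquad \mu,\nu\in\mathcal P_{\mathrm w}(\mathcal X).
\]
Let $\absconv(\mathfrak F)$ be the closed convex balanced hull of
$\mathfrak F$, in the weak topology generated by the maps
$f\mapsto\pair{f,\mu}$, $\mu\in\mathcal P_{\mathrm w}(\mathcal X)$. As observed
in \cite{Muller},
\begin{equation}\label{eq:ipm}
  |\pair{f,\mu}-\pair{f,\nu}|\le\ipm(\mu,\nu)
  \qquad\text{for all } f\in\absconv(\mathfrak F).
\end{equation}
Indeed, the functions that satisfy this inequality form a closed, convex and
balanced set containing $\mathfrak F$. A function $f$ has \emph{finite
Minkowski functional} if $f/r\in\absconv(\mathfrak F)$ for some $r>0$.

\section{Problem Formulation}\label{sec:problem}
The model of \cite{GM} has the following components.
\begin{itemize}
\item Polish spaces $\mathcal S$ of states and $\mathcal A$ of actions.
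\item A measurable set $\mathcal K\subset\mathcal S\times\mathcal A$ of
  feasible pairs, with sections $\mathcal K(s)$.
\item A measurable transition kernel $P:\mathcal K\to\mathcal P(\mathcal S)$.
\item A cost $c:\mathcal K\to[0,\infty)$, a discount factor $\gamma\in[0,1)$,
  and an initial law $\rho\in\mathcal P(\mathcal S)$.
\item A class $\Pi$ of structured stationary policies. Each $\pi\in\Pi$ is a
  measurable kernel $\pi(da|s)$ concentrated on $\mathcal K(s)$.
\end{itemize}
We compare structured policies with \emph{general} policies $\sigma$, which may
draw $a_t\in\mathcal K(s_t)$ at random using the whole history. Under every
policy, $s_{t+1}$ has conditional law $P(\cdot|s_t,a_t)$ given the past. Put
\[
  v_\sigma(s)=\mathbb E^\sigma_s\Big[\sum_{t=0}^\infty\gamma^tc(s_t,a_t)\Big],
  \qquad J_\sigma(\rho)=\pair{v_\sigma,\rho},
  \qquad v^*(s)=\inf_\sigma v_\sigma(s),
\]
where $s_0=s$, the infimum is over all general policies, and the value $\infty$
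is allowed.

\subsection{Preliminaries}
\subsubsection{Structured spaces}
Fix weights $\ws$ on $\mathcal S$ and $\wk$ on $\mathcal K$, with weighted
spaces $\fs$ and $\fk$, and fix a generator $\mathfrak F\subset\fs$. The
structured spaces are sets $\V\subset\fs$ and $\Q\subset\fk$, where each member
of $\V$ has finite Minkowski functional. (In \cite{GM}, a similar condition is
placed on $\Q$, the generators separate points, and $\fs\subset\fk$. We do not
need these conditions.)

\begin{assumption}[Well-posedness]\label{a:wellposed}
The cost $c\ge0$ is an inf-compact member of $\Q$, and
$\pair{\ws,\rho}<\infty$.
\end{assumption}

\subsubsection{Operators}
As in \cite{GM}, it is part of the model that the kernel and each $\pi\in\Pi$
define operators $\op P:\fs\to\fk$ and $\op\pi:\fk\to\fs$ by
\[
  [\op Pv](s,a)=\int v(s')\,P(ds'|s,a),\qquad
  [\op\pi q](s)=\int q(s,a)\,\pi(da|s).
\]
Both are positive, hence bounded. Write $\op P_\pi=\op\pi\op P$. For
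nonnegative $v\in\fs$, the Bellman operators are
\[
  \op T_\pi v=\op\pi(c+\gamma\op Pv),\qquad
  [\op Tv](s)=\inf_{p\in\mathcal P(\mathcal K(s))}
     \int[c+\gamma\op Pv](s,a)\,p(da).
\]
They preserve order and nonnegativity. Taking $p$ to be a point mass gives
\begin{equation}\label{eq:point}
  [\op Tv](s)\le[c+\gamma\op Pv](s,a)\qquad\text{for all }(s,a)\in\mathcal K,
\end{equation}
and monotone convergence gives, pointwise,
\begin{equation}\label{eq:vpi}
  v_\pi=\sum_{t=0}^\infty(\gamma\op P_\pi)^t\op\pi c
       =\lim_{k\to\infty}\op T_\pi^k0\qquad\text{for all }\pi\in\Pi.
\end{equation}

\begin{example}[Linear quadratic regulator]\label{ex:lqr}
Let $\mathcal S$ and $\mathcal A$ be Euclidean spaces, with
$\mathcal K=\mathcal S\times\mathcal A$, dynamics $s_{t+1}=As_t+Ba_t$ and a
quadratic cost. The weights are $\ws=1+|s|^2$ and $\wk=1+|s|^2+|a|^2$, and
$\Pi$ consists of the linear feedback laws $a=-Ks$.
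\end{example}

\subsection{The Value Function of a Stable Policy}
\begin{definition}[Stable policies \cite{GM}]
The spectrally stable policies and the decaying cost policies are, respectively,
\begin{align*}
  \Pss&=\{\pi\in\Pi:\spec(\gamma\op P_\pi)<1\},\\
  \Pdecay&=\{\pi\in\Pi:\op P\op\pi\text{ is compact on }\fk
            \text{ and }\gamma^t(\op P\op\pi)^tc\to0\}.
\end{align*}
The members of $\Pstable=\Pss\cup\Pdecay$ are called stable.
\end{definition}

\begin{assumption}[Stability]\label{a:stable}
At least one policy is stable.
\end{assumption}

The next lemma is the source of the simplification.

\begin{lemma}\label{lem:compact}
If $\pi\in\Pi$ and $\op P\op\pi$ is compact, then
$\spec(\gamma\op P_\pi)\le\gamma$. Hence $\Pstable=\Pss$, and under
Assumption~\ref{a:wellposed} every stable policy has $v_\pi\in\fs$.
\end{lemma}
\begin{proof}
Let $\op M=\op P\op\pi$, which is integration against a Markov kernel on
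$\mathcal K$. The functions $f_n=(\wk-n)^+$ satisfy $0\le f_n\le\wk$ and tend
to zero pointwise. Since $\op M\wk$ is finite, dominated convergence gives
$\op Mf_n\to0$ pointwise. By compactness, a subsequence of $(\op Mf_n)$
converges in norm, and its limit must be zero. We may thus fix $n$ with
$\|\op Mf_n\|\le1$. From $\wk\le f_n+n$ and $\op M1=1$ we get
\[
  \op M\wk\le\wk+n,\qquad\text{and by iteration}\qquad
  \op M^t\wk\le\wk+tn .
\]
So $\|\op M^t\|\le1+tn$ by \eqref{eq:norm}. As
$\op P_\pi^{t+1}=\op\pi\op M^t\op P$, formula \eqref{eq:gelfand} yields
$\spec(\gamma\op P_\pi)\le\gamma<1$. Thus $\Pdecay\subset\Pss$. For
$\pi\in\Pss$, the series in \eqref{eq:vpi} converges absolutely in $\fs$, which
proves the last claim.
\end{proof}

It is suggested in \cite[Section 3.2]{GM} that a decaying cost policy can have
$\spec(\gamma\op P_\pi)>1$. By Lemma~\ref{lem:compact}, this cannot happen under
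the stated definition. The existence theorem is not affected.

\begin{examplecont}
The illustration offered in \cite{GM} is a linear feedback law whose unstable
modes incur no cost. Such a policy does not belong to $\Pdecay$, because in
this model $\op P\op\pi$ is not compact on $\fk$ unless $A$ and $B$ both
vanish. See Appendix~\ref{app:lqr}.
\end{examplecont}

\subsection{Remaining Assumptions and Their Implication}
\subsubsection{Structure}
\begin{assumption}[Compatibility]\label{a:compatible}
The operator $\op P$ maps $\V$ into $\Q$, and $\op\pi$ maps $\Q$ into $\V$ for
each $\pi\in\Pi$. It is understood that $0\in\V$ and that
$c+\gamma\op Pv\in\Q$ for nonnegative $v\in\V$.
\end{assumption}

\begin{remark}
The second sentence is left implicit in \cite{GM}, where it is used in the base
case and in Step~1 of the proof of Theorem~4.1. It is automatic when $\V$ and
$\Q$ are linear spaces or convex cones containing zero. Some such convention is
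necessary. The condition $0\in\V$ is part of the conclusion. Moreover, take one
state, one action, $c=1$, $\gamma=1/2$ and $\V=\Q=\{0,1\}$. All the other
hypotheses hold, but $\op T^20=3/2\notin\V$.
\end{remark}

\begin{assumption}[Structured selectors]\label{a:selector}
Each inf-compact $q\in\Q$ admits a $\pi\in\Pi$ such that, for every $s$, the
measure $\pi(\cdot|s)$ minimizes $\int q(s,a)\,p(da)$ over
$p\in\mathcal P(\mathcal K(s))$.
\end{assumption}

\begin{assumption}[Bounded increasing limits]\label{a:limits}
If a sequence in $\V$ is nondecreasing and bounded in the norm of $\fs$, then
its pointwise limit belongs to $\V$.
\end{assumption}

\subsubsection{Continuity}
\begin{assumption}[Continuous transitions]\label{a:continuous}
Whenever $x_j\to x$ in $\mathcal K$, we have
$\ipm(P(\cdot|x_j),P(\cdot|x))\to0$.
\end{assumption}

\begin{lemma}\label{lem:greedy}
Let Assumptions \ref{a:wellposed}, \ref{a:compatible}, \ref{a:selector} and
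\ref{a:continuous} hold, and let $v\in\V$ be nonnegative. Then
$q=c+\gamma\op Pv$ is inf-compact, and $\op Tv=\op T_\pi v\in\V$ for some
$\pi\in\Pi$.
\end{lemma}
\begin{proof}
Choose $r>0$ with $v/r\in\absconv(\mathfrak F)$. Each $P(\cdot|x)$ integrates
$\ws$, since $\op P\ws\in\fk$. By \eqref{eq:ipm},
\[
  |[\op Pv](x)-[\op Pv](y)|\le r\,\ipm(P(\cdot|x),P(\cdot|y)),
\]
so $\op Pv$ is continuous. Thus $q$ is lower semicontinuous and $q\ge c$, and
its sublevel sets are closed subsets of the compact sublevel sets of $c$. Since
$q\in\Q$, Assumption~\ref{a:selector} gives $\pi\in\Pi$ with
$\op Tv=\op\pi q=\op T_\pi v$. This function lies in $\V$ by
Assumption~\ref{a:compatible}.
\end{proof}

\section{Existence of an Optimal Stationary Policy}\label{sec:existence}
We now prove \cite[Theorem 4.1]{GM}. Optimality is obtained against all general
policies, so in particular it holds within $\Pi$.

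\begin{theorem}[Gupta and Mahajan]\label{thm:main}
Let Assumptions \ref{a:wellposed}--\ref{a:continuous} hold, and define $v_0=0$
and $v_{k+1}=\op Tv_k$. Then every $v_k$ lies in $\V$, and $v_k\uparrow v^*$
pointwise. Moreover, $v^*=\op Tv^*\in\V$, and some $\pi^*\in\Pi$ satisfies
$v_{\pi^*}=v^*$. In particular, $J_{\pi^*}(\rho)$ is finite and
$J_{\pi^*}(\rho)\le J_\sigma(\rho)$ for every policy $\sigma$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:greedy} and induction, $0\le v_k\in\V$ and
$q_k=c+\gamma\op Pv_k$ is inf-compact. Since $v_0\le v_1$ and $\op T$ preserves
order, the sequences $(v_k)$ and $(q_k)$ are nondecreasing. Let
$v=\sup_kv_k$.
\begin{itemize}
\item \emph{Step 1: $v\le v^*$ and $v\in\V$.}
Fix a general policy $\sigma$, a state $s$ and an integer $k\ge0$. By
\eqref{eq:point},
$v_{k-t}(s_t)\le c(s_t,a_t)+\gamma[\op Pv_{k-t-1}](s_t,a_t)$ for $t<k$. Hence
\[
  \mathbb E^\sigma_s\Big[\sum_{j<t}\gamma^jc(s_j,a_j)+\gamma^tv_{k-t}(s_t)\Big]
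\]
is nondecreasing in $t=0,\dots,k$. It equals $v_k(s)$ at $t=0$ and is at most
$v_\sigma(s)$ at $t=k$. Therefore $v\le v^*$. In particular,
$0\le v_k\le v_\pi$ for a stable policy $\pi$, and $v_\pi\in\fs$ by
Lemma~\ref{lem:compact}. Assumption~\ref{a:limits} now gives $v\in\V$.

\item \emph{Step 2: $\op Tv=v$.}
Fix $s$. The sets $C_k=\{a\in\mathcal K(s):q_k(s,a)\le v(s)\}$ are compact and
decrease with $k$. They are nonempty, because the inf-compact function
$q_k(s,\cdot)$ attains its infimum $v_{k+1}(s)\le v(s)$. For
$a\in\bigcap_kC_k$, \eqref{eq:point} and monotone convergence give
\[
  [\op Tv](s)\le[c+\gamma\op Pv](s,a)=\lim_kq_k(s,a)\le v(s).
\]
Conversely, $\op Tv\ge\op Tv_k=v_{k+1}$ for all $k$, so $\op Tv\ge v$.

\item \emph{Step 3: $v$ is attained in $\Pi$.}
Lemma~\ref{lem:greedy}, applied to $v$, gives $\pi^*\in\Pi$ with
$\op T_{\pi^*}v=\op Tv=v$. Thus $\op T_{\pi^*}^k0\le\op T_{\pi^*}^kv=v$ for all
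$k$. With \eqref{eq:vpi} and Step~1, we obtain
\[
  v_{\pi^*}\le v\le v^*\le v_{\pi^*}.
\]
\end{itemize}
These functions are therefore equal. The assertions about $J_{\pi^*}(\rho)$
follow by integrating against $\rho\in\mathcal P_{\ws}(\mathcal S)$.
\end{proof}

\begin{remark}
Assumption~\ref{a:stable} enters only in Step~1, to supply a policy whose value
lies in $\fs$. By Lemma~\ref{lem:compact}, any $\pi\in\Pi$ with $\op P\op\pi$
compact is such a policy. The condition $\gamma^t(\op P\op\pi)^tc\to0$ never
has to be checked.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We gave an elementary proof of the existence theorem of Gupta and Mahajan for
general MDPs. A compact Markov operator on a weighted space satisfies an
additive drift inequality, so every stable policy is spectrally stable. The
value of one such policy dominates value iteration and keeps its limit in the
structured class. As a by-product, any statement about $\Pss$, such as the
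policy difference lemma in \cite[Section 5]{GM}, is equally a statement about
$\Pstable$.

\appendix
\section{Noncompactness in Example~\ref{ex:lqr}}\label{app:lqr}
For the feedback law $a=-Ks$ we have $\op P\op\pi q=q\circ F$, where
$F(s,a)=(As+Ba,\,-K(As+Ba))$. Unless $A$ and $B$ both vanish, there is
$x\in\mathcal K$ with $Fx\ne0$. For $j\ge1$, let $g_j$ be the indicator of the
point $Fx/j$, so that $\|g_j\|\le1$. If $i\ne j$, then $g_i\circ F-g_j\circ F$
equals $1$ at $x/i$. Hence
\[
  \|\op P\op\pi g_i-\op P\op\pi g_j\|\ge\frac1{\wk(x/i)}\ge\frac1{\wk(x)} ,
\]
and $(\op P\op\pi g_j)$ has no convergent subsequence.

\end{document}
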